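# Refining outcome categories in IV models with association similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association similarity (Boussim, 2025) identifies potential-outcome distributions from a binary instrument and a binary treatment when the outcome has finitely many categories. This paper asks what happens as the categories are drawn more and more finely. I maintain pointwise dominance and an overlap condition on the two complier distributions. The assumption then point identifies both distributions on any outcome space. It fits every finite table, but a continuous outcome can refute it, and I give the exact criterion. I also characterize the limits of the finite-category answers. A positive share of counterfactual probability can condense on categories whose observed probability tends to zero. For atomless outcomes, unless an explicit imbalance is zero, two integrals decide whether this never happens, depends on how the categories are drawn, or always happens. In a symmetric Gaussian Roy model with a positive mean effect, it happens exactly when the squared selection correlation exceeds one half. Finally, under an explicit divergence condition, allowing any positive departure from the assumption returns the worst-case bound.

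## 1 Introduction

Outcome categories are usually chosen by the researcher. Occupations can be coded at one digit or at four, diagnoses grouped by organ or by disease, and locations recorded by region or by block. For effects on compliers this choice is harmless, because complier probabilities add when categories are merged. Methods that reach beyond compliers need not have this property.

Boussim (2025) proposes one such method. Its assumption, *association similarity*, equates the odds ratios linking the treatment decision to the treated and to the untreated potential outcome. Odds ratios change when categories are merged, so different codings can give different answers. The application in that paper, for instance, pools five health responses into three. One would hope that the answers settle down as the coding becomes finer, and that they settle on the truth when the assumption holds for the underlying outcome. This paper determines when that is so.

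I maintain two conditions on the observed distribution. The first is Boussim's dominance condition, stated for densities. The second limits how far the treated and untreated complier distributions can differ. It is automatic for finite tables that satisfy the first.

The first result concerns the underlying outcome, which may be continuous, vector valued or unordered. Association similarity point identifies its two potential-outcome distributions. The assumption is compatible with the data exactly when an imbalance $\delta$ is zero or an integral $J$ is finite. In particular, the identifying equations have a root for every finite table satisfying dominance.

The main result describes refinement. A sequence of codings affects the limiting answer through a single number $\kappa\in[0,\infty]$. If $\delta=0$, this number is irrelevant. If $\delta>0$ and the outcome is atomless, $J$ and a second integral $J^*\ge J$ separate three cases.

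| Case | Association similarity | Answers under refinement |
|---|---|---|
| $J^*<\infty$ | compatible | always converge to the identified distributions |
| $J<\infty=J^*$ | compatible | can lose any mass in $[0,\delta]$, depending on the coding |
| $J=\infty$ | refuted | always lose mass $\delta$ |

The lost mass moves to categories whose observed probability vanishes. Thus the assumption can be true, and identify the population distributions, while ever finer tables converge to the wrong answer. The same mechanism affects sensitivity analysis and tables with one rare category. I illustrate it in a Gaussian Roy model.

## 2 Related Literature

The closest work is Boussim (2025). The assumption, the two product equations, the construction of a joint law from their solution, and the sensitivity model all come from that paper. It proves uniqueness for finite tables by diagonal dominance, and my uniqueness proof is a derivative-free form of that argument. It obtains existence only when the model is assumed true, and it holds the categories fixed. Its use of odds ratios follows Geenens (2020). Odds-ratio restrictions for general outcomes also appear in the difference-in-differences method of Tchetgen Tchetgen, Park and Richardson (2024).

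Other routes from a binary instrument to population distributions put structure on the outcome. Chernozhukov and Hansen (2005) and Chernozhukov, Fernández-Val, Han and Wüthrich (2024) use ordered scalar outcomes. Kono (2024) uses cyclically monotone structural functions for Euclidean outcomes. The dominance condition is the strict form of the testable implication of the Imbens and Angrist (1994) model; see Balke and Pearl (1997) and Kitagawa (2015).

Roth and Sant'Anna (2023) study the related question of when parallel trends depends on the scale of the outcome. McConway (1981) studies invariance to merging for rules that pool probabilities. Condensation, in which a normalization fails and the missing mass collects on a vanishing set, is familiar from Kingman's (1978) mutation model and from Bose gases. I borrow the term. The inference argument in Section 6 follows Bahadur and Savage (1956).

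## 3 Framework and outcome categories

### 3.1 Potential outcomes and latent densities

Let $D,Z\in\{0,1\}$, and let $Y$ take values in a measurable space $(\mathcal Y,\mathcal F)$. Potential treatments and outcomes satisfy $D=D_Z$ and $Y=Y_D$. Densities and integrals are taken with respect to the law $\mu$ of $Y$. Null sets are ignored, and $h(E)$ means $\int_E h$. The equations below keep their form under an equivalent dominating measure, so the examples use Lebesgue densities.

**Assumption 1 (Instrument validity).** $Z$ is nondegenerate and independent of $(Y_0,Y_1,D_0,D_1)$.

**Assumption 2 (Interior densities).** Each measure $\mathbb P(Y_d\in\cdot\,,D_z=j)$ has a strictly positive density $q^d_{z,j}$.

**Assumption 3 (Association similarity).** For each $z$, the ratio $q^0_{z,1}q^1_{z,0}/(q^0_{z,0}q^1_{z,1})$ is constant on $\mathcal Y$.

For finite $\mathcal Y$ these are Boussim's assumptions. Write the observed densities of $\mathbb P(Y\in\cdot\,,D=d\mid Z=z)$ as follows.

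| | $D=0$ | $D=1$ |
|---|---|---|
| $Z=0$ | $b+c_0$ | $a$ |
| $Z=1$ | $b$ | $a+c_1$ |

Without defiers, $a$ describes $Y_1$ among always-takers, $b$ describes $Y_0$ among never-takers, and $c_d$ describes $Y_d$ among compliers. I use these names for convenience only. Set $A=\int a$, $B=\int b$ and $C=\int c_0=\int c_1$.

**Condition 1 (Pointwise dominance).** The densities $a,b,c_0,c_1$ are strictly positive.

The unknowns are $x=q^0_{0,1}$ and $w=q^1_{1,0}$. The potential outcomes have densities
$$\pi_0=x+c_0+b,\qquad \pi_1=a+c_1+w,$$
and the effect on an event $S$ is $\tau(S)=\pi_1(S)-\pi_0(S)$. Since $\pi_d$ does not depend on $z$, we have $q^0_{1,1}=x+c_0$ and $q^1_{0,0}=w+c_1$. Assumption 3 therefore says that, for constants $s,t>0$,
$$x(w+c_1)=s\,a(b+c_0),\qquad w(x+c_0)=t\,b(a+c_1). \tag{1}$$
The treatment shares require
$$\int x=A,\qquad \int w=B. \tag{2}$$

Call a positive pair $(x,w)$ satisfying (1) and (2) a *completion*. Every completion comes from a population satisfying Assumptions 1–3. To see this, draw $Z$ independently and give the strata $(D_0,D_1)=(1,1),(0,1),(0,0)$ the joint outcome densities
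$$\frac{x(y_0)a(y_1)}{A},\qquad \frac{c_0(y_0)c_1(y_1)}{C},\qquad \frac{b(y_0)w(y_1)}{B}. \tag{3}$$

### 3.2 Codings and complier overlap

A *coding* $P$ is a finite partition of $\mathcal Y$ into measurable categories of positive probability. Replace $a,b,c_0,c_1$ by their averages within categories. A completion of these step functions is Boussim's estimand for the coded outcome, with each category's mass spread in proportion to $\mu$.

A sequence of codings $(P_m)$ is *fine* if, for every $E\in\mathcal F$, there are unions $E_m$ of categories of $P_m$ with $\mu(E\triangle E_m)\to0$. Nested partitions that generate $\mathcal F$ are fine.

For positive integrable functions $h,k,c$, let $\nu$ be the measure with density $c$, and define
$$J(h,k;c)=\int\frac{hk}{c},\qquad J_P(h,k;c)=\sum_{E\in P}\frac{h(E)k(E)}{c(E)},$$
$$J^*(h,k;c)=\int_0^\infty\!\!\int_0^\infty\min\{\nu(h/c>u),\,\nu(k/c>v)\}\,du\,dv .$$
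Thus $J$ integrates the product of $h/c$ and $k/c$ under $\nu$, while $J^*$ integrates the product of their decreasing rearrangements. In other words, $J^*$ pairs the large values of the two ratios even when they occur at different outcomes. For conjugate exponents $p,p'\in[1,\infty]$, Hölder's inequality gives
$$J(h,k;c)\le J^*(h,k;c)\le\|h/c\|_{L^p(\nu)}\|k/c\|_{L^{p'}(\nu)}. \tag{4}$$

**Condition 2 (Complier overlap).** $J^*(a,c_0;c_1)<\infty$ and $J^*(b,c_1;c_0)<\infty$.

By (4), this holds whenever $c_1/c_0$ is bounded away from zero and infinity. It also holds in the Gaussian model of Section 7, where that ratio is unbounded.

## 4 Identification results

### 4.1 Point identification and testability

For each $(s,t)$, system (1) has a unique positive pointwise solution $x(s,t),w(s,t)$ (Lemma A1). Write $X(s,t)$ and $W(s,t)$ for the two integrals, which may be infinite.

**Lemma 1.** *Under Conditions 1 and 2, there is a unique $\lambda>0$ such that*
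$$\max\{X(\lambda,\lambda)/A,\;W(\lambda,\lambda)/B\}=1.$$

Replacing $(D,Z)$ by $(1-D,1-Z)$ exchanges $(a,c_0,x,s)$ with $(b,c_1,w,t)$. I therefore label the data so that $W(\lambda,\lambda)=B$, and define the *imbalance*
$$\delta=A-X(\lambda,\lambda)\in[0,A).$$
It is zero exactly when there is a completion with $s=t$. From now on, $J$, $J_P$ and $J^*$ without arguments refer to $(a,b;c_1)$ under this labeling.

**Theorem 1 (Identification and empirical content).** *Suppose Condition 1 holds.*

*(i) There is at most one completion. Hence Assumptions 1–3 identify $\pi_0$ and $\pi_1$ on any outcome space.*

*(ii) Under Condition 2, a completion exists if and only if $\delta=0$ or $J<\infty$.*

*(iii) Every finite table satisfying Condition 1, and hence every coding, has a completion.*

Under dominance, then, no single finite table can reject association similarity, although the underlying outcome can.

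### 4.2 Limits under refinement

The possible limits solve (2) with one extra term.

**Lemma 2.** *Suppose Conditions 1 and 2 hold and $J<\infty$. For each $\kappa\in[0,\infty)$, exactly one pair $(\bar s_\kappa,\bar t_\kappa)$ solves*
$$X(s,t)+\kappa(s-t)=A,\qquad W(s,t)=B,\qquad s\ge t. \tag{5}$$

Set $(\bar s_\infty,\bar t_\infty)=(\lambda,\lambda)$, whether or not $J$ is finite. Let $(\bar x_\kappa,\bar w_\kappa)$ be the corresponding solution of (1), and put
$$L_\kappa=A-\int\bar x_\kappa .$$
The proof of Lemma 2 also describes this family. If $\delta=0$, all its members coincide. If $\delta>0$ and $J<\infty$, then $\bar x_\kappa$ strictly decreases in $\kappa$ at every outcome, and $L_\kappa$ increases continuously from $L_0=0$ to $L_\infty=\delta$.

Define the *excess* of a fine sequence as
$$\kappa=\lim_m\,(J_{P_m}-J)$$
when $J<\infty$ and the limit exists. Set $\kappa=\infty$ when $J=\infty$. By Lemma A2, every fine sequence has a subsequence with an excess in $[0,\infty]$.

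**Theorem 2 (Limit of the categorical estimand).** *Suppose Conditions 1 and 2 hold. Let $(P_m)$ be fine with excess $\kappa$, and let $(x_m,w_m)$ be the completion for $P_m$. Its multipliers converge to $(\bar s_\kappa,\bar t_\kappa)$, and $\int|w_m-\bar w_\kappa|\to0$. Moreover, there are unions of categories $G_m$ such that*
$$\mu(G_m)\to0,\qquad x_m(G_m)\to L_\kappa,\qquad \int_{G_m^c}|x_m-\bar x_\kappa|\to0 .$$

I call $L_\kappa$ the *condensed mass*. When $\delta=0$, nothing condenses and every fine sequence converges to the completion. The next theorem settles the remaining case.

**Theorem 3 (When the coding matters).** *Suppose Conditions 1 and 2 hold and $\delta>0$.*

*(i) If $J^*<\infty$, every fine sequence has excess zero. The categorical estimands converge in total variation to the distributions of Theorem 1.*

*(ii) Suppose $J<\infty=J^*$, $\mu$ is atomless and $\mathcal F$ is countably generated. A completion exists, but every $\kappa\in[0,\infty]$ is the excess of some nested fine sequence. The condensed mass can be any number in $[0,\delta]$.*

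*(iii) If $J=\infty$, no completion exists. Every fine sequence has the limit $(\bar x_\infty,\bar w_\infty)$ and condenses mass $\delta$.*

Case (ii) can occur with ordinary codings.

**Example 1.** Let $Y\in[0,1]$ be a time of day, with
$$a=\tfrac23y,\quad b=\tfrac23(1-y),\quad c_0=2y(1-y),\quad c_1=\bigl[\tfrac32-\tfrac52y(1-y)\bigr]c_0 .$$
Here $\delta>0$ and $J<\infty$, so these data are generated by a population satisfying Assumptions 1–3. Equal-width bins have excess zero and recover its distributions. Merging the first and last bins into one category around midnight changes the excess to $4/27$. The limiting density of $Y_0$ is then too low at almost every time of day. Appendix A.8 verifies these claims.

### 4.3 Sensitivity and partial identification

For $K\ge0$, let $\mathcal I_K$ be the set of positive pairs satisfying (1) and (2) when $s$ and $t$ may be measurable functions, with $\log s$ and $\log t$ each confined to an interval of length $K$. This set is sharp by (3). For finite tables it gives Boussim's sensitivity set.

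Instrument validity alone gives the bound of Manski (1990),
$$\tau(S)\ge\underline\tau(S):=(a+c_1-b-c_0)(S)-A .$$

**Theorem 4 (Continuity or immediate breakdown).** *Suppose Conditions 1 and 2 hold.*

*(i) If $ab/c_0$ and $ab/c_1$ are integrable, then $\mathcal I_K$ shrinks in $L^1$ to the completion as $K\downarrow0$.*

*(ii) Suppose $\int_S ab/c_1=\int_{S^c}ab/c_0=\infty$. Then, for every $K>0$,*
$$\inf_{\mathcal I_K}\tau(S)=\underline\tau(S).$$
*For each fixed $K>0$, the sharp lower bounds of the finite tables also converge to $\underline\tau(S)$ along any fine sequence in which $S$ is a union of categories.*

Part (ii) does not need $\delta>0$. Take $a=b=1/3$ and $c_0=c_1=2y(1-y)$ on $[0,1]$, with $S=[0,1/2]$. The completion is $(a,b)$, so $\tau(S)=0$ at $K=0$. Applying (ii) to $S$ and to $S^c$ gives the sharp bounds $[-1/3,1/3]$ at every $K>0$.

## 5 Discussion of association similarity

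### 5.1 Why mass condenses

Consider an outcome value that is common among always-takers and never-takers, relative to compliers. The instrument barely changes the observed densities there. The two equations in (1) are then almost the same equation, yet they carry different multipliers. If $s>t$, they can be reconciled only by a large missing density,
$$x\approx(s-t)\,ab/c_1 .$$
Lemma A1 makes this approximation precise. A rare category can have a nonnegligible value of $a(E)b(E)/c_1(E)$, and so claim a nonnegligible part of the total $A$. The adding-up constraint passes that claim on to every other category.

Merging can create such a category. One part may contain many always-takers and another many never-takers, with few compliers in either. This is why $J^*$ governs robustness to the coding, while $J$ governs compatibility.

The behavioral model in Boussim (2025) implies $s=t=1$ and hence $\delta=0$. Condensation is thus a cost of the extra generality that association similarity has over that model.

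### 5.2 Could another rule avoid the choice of categories?

Consider any rule that assigns a nonnegative vector $x$ to each finite table satisfying Condition 1. Two requirements are natural.

- *No effect:* if $c_0=c_1$, then $x=a$.
- *No selection:* if $a/A=c_1/C$ and $b/B=c_0/C$, then $x/A=c_0/C$.

Association similarity meets both, with $s=t=1$.

**Proposition 1.** *No rule meeting both requirements has entries that always add when categories are merged.*

*Proof.* Take $15a=(1,1,3)$, $15b=15c_0=(3,1,1)$ and $15c_1=(1,3,1)$. Merging the last two categories gives a table with no selection, so $x_1=3/15$. Merging the first two gives a table with no effect, so $x_1+x_2=2/15$. This contradicts $x_2\ge0$. $\square$

Dependence on the coding therefore cannot be removed by replacing odds ratios with another measure, as long as both requirements are kept.

## 6 Estimation

Boussim's estimator solves (1) and (2) with sample frequencies computed within each instrument group. By Theorem 1(iii), it exists whenever the sample table satisfies Condition 1. It can also be used with a growing number of categories.

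**Proposition 2 (Many categories).** *Suppose Conditions 1 and 2 hold and the sample is i.i.d. of size $n$. Let $(P_n)$ be a nonrandom fine sequence with excess $\kappa$ such that*
$$\frac{n}{\log(2|P_n|)}\ \min_{E\in P_n}\ \min_{h\in\{a,b,c_0,c_1\}}\frac{h(E)^2}{\mu(E)}\to\infty .$$
*Then the estimator exists with probability tending to one. In probability, its multipliers converge to $(\bar s_\kappa,\bar t_\kappa)$, and*
$$\int|\hat w-\bar w_\kappa|\to0,\qquad \int|\hat x-\bar x_\kappa|\to L_\kappa .$$

If Assumptions 1–3 also hold and either $J^*<\infty$ or $\delta=0$, the estimator is consistent in total variation. No ordering or smoothness of the outcome is needed.

Condensation also matters when the number of categories is fixed.

**Proposition 3 (One rare category).** *Take a table with $q$ categories satisfying Condition 1, with $\delta>0$, and fix $\kappa\in(0,\infty)$. Add a category with cells*
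$$a=\varepsilon A,\qquad b=\varepsilon B,\qquad c_0=c_1=\varepsilon^2AB/\kappa,$$
*and rescale the old cells to preserve $A,B,C$. As $\varepsilon\to0$, the completion on the old categories tends to $(\bar x_\kappa,\bar w_\kappa)$, and the $\pi_0$-probability of the new category tends to $L_\kappa$.*

*Consequently, consider a closed confidence set for $\pi_0$ with coverage at least $1-\alpha$ over all $(q+1)$-category tables satisfying Condition 1. At any sample size, it contains each of these limits with probability at least $1-\alpha$ when the data come from the original table.*

A category too rare to appear in the sample can thus absorb any mass in $(0,\delta)$. This suggests reporting $\delta$ alongside the estimates. Computing it requires only the monotone scalar equation of Lemma 1.

## 7 Application: A Gaussian Roy model

Let $\eta,\epsilon_0,\epsilon_1$ be independent standard normal variables, independent of $Z$. For $\beta,\gamma>0$, $\rho\in(0,1)$ and $\sigma^2=1-\rho^2$, set
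$$Y_0=\rho\eta+\sigma\epsilon_0,\qquad Y_1=\beta-\rho\eta+\sigma\epsilon_1,$$
$$D_0=\mathbf 1\{\eta\le-\gamma\},\qquad D_1=\mathbf 1\{\eta\le\gamma\}.$$
Individuals sort by comparative advantage. The average effect is $\beta$, both in the population and among compliers. I do not assume that this population satisfies association similarity. The question is what a researcher who imposes it will find.

**Proposition 4 (A sharp threshold).** *In this model Conditions 1 and 2 hold, and $\delta>0$ with no relabeling. For fixed $\rho$ and $\gamma$, $\delta\to A$ as $\beta\to\infty$.*

*(i) If $\rho^2\le1/2$, then $J^*<\infty$. Association similarity is compatible with the data, and every fine sequence converges to the completion.*

*(ii) If $\rho^2>1/2$, then $J=\infty$ and association similarity is refuted. Along any fine sequence of interval codings, the estimands $\pi_{0m}$ satisfy*
$$\lim_{y\to\infty}\ \lim_{m\to\infty}\pi_{0m}\bigl((y,\infty)\bigr)=\delta .$$

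In case (ii), every binned table passes the dominance check and has a unique solution. Yet as the bins are refined, these solutions send a fixed fraction of the population to arbitrarily high untreated outcomes. When $\beta$ is large, that fraction is nearly the whole share of always-takers. The threshold does not depend on the strength of the instrument.

## 8 Conclusion

Under dominance, association similarity fits every finite table and point identifies potential-outcome distributions on any outcome space. Under complier overlap, the imbalance $\delta$ and the integrals $J$ and $J^*$ determine whether it is compatible with the data and, for atomless outcomes, whether finer categories recover the identified distributions. I have not characterized the limits without complier overlap, and I have not derived rates of convergence.

## References

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

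Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1171–1176.

Boussim, O. (2025). Identifying treatment effects for categorical outcomes in IV models. arXiv:2510.10946, version of October 2026.

Chernozhukov, V., I. Fernández-Val, S. Han and K. Wüthrich (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Dependence Modeling* 8, 417–440.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Kingman, J. F. C. (1978). A simple model for the balance between selection and mutation. *Journal of Applied Probability* 15, 1–12.

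Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

Kono, H. (2024). Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80(2), 319–323.

McConway, K. J. (1981). Marginalization and linear opinion pools. *Journal of the American Statistical Association* 76, 410–414.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Roth, J. and P. H. C. Sant'Anna (2023). When is parallel trends sensitive to functional form? *Econometrica* 91, 737–747.

Tchetgen Tchetgen, E. J., C. Park and D. B. Richardson (2024). Universal difference-in-differences for causal inference in epidemiology. *Epidemiology* 35, 16–22.

## Appendix A: Proofs

Write $f=a(b+c_0)$ and $g=b(a+c_1)$. I use two standard facts about a sequence that converges in measure. It converges in $L^1$ if it is dominated by an $L^1$-convergent sequence. It also converges in $L^1$ if it is nonnegative and its integrals converge to the finite integral of its limit (Scheffé's lemma).

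### A.1 Preliminary lemmas

**Lemma A1.** *Under Condition 1, system (1) has a unique positive pointwise solution, continuous in $(s,t,a,b,c_0,c_1)$. It has the following properties, and the symmetric ones hold for $w$.*

*(i) $x$ strictly increases in $s$, strictly decreases in $t$, and is at most $sf/c_1$. Also $x(1,1)=ac_0/c_1$.*

*(ii) If $s'/s>1$ and $s'/s\ge t'/t$, then $x(s',t')>x(s,t)$.*

*(iii)* $\displaystyle -tb\le x-(s-t)_+\frac{ab}{c_1}\le(1+s)\frac{ac_0}{c_1}.$

*Proof.* The second equation gives $w=tg/(x+c_0)$. The first then reads
$$H_t(x)=sf,\qquad H_t(\xi):=c_1\xi+tg\,\frac{\xi}{\xi+c_0}.$$
The function $H_t$ increases from $0$ to $\infty$ with positive derivative, and it strictly increases in $t$. This gives existence, uniqueness, continuity, and the monotonicity and bound in (i). At $\xi_0=ac_0/c_1$ we have $g\xi_0/(\xi_0+c_0)=ab$, so $H_1(\xi_0)=f$.

For (ii), put $\theta=s'/s$ and $x=x(s,t)$. Then $H_{t'}(x)<\theta H_t(x)=s'f$.

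For the upper bound in (iii), let $\xi=(1+s)\xi_0+(s-t)_+ab/c_1$. Since $\xi\ge\xi_0$,
$$H_t(\xi)\ge(1+s)ac_0+(s-t)_+ab+tab\ge sf .$$
For the lower bound, $sf\le c_1x+tg$ gives $x\ge(s-t)ab/c_1-tb$. Combine this with $x>0$. $\square$

The Cauchy–Schwarz inequality applied to (1) also gives
$$s\Bigl(\int\sqrt f\Bigr)^2\le X\,(W+C),\qquad t\Bigl(\int\sqrt g\Bigr)^2\le W\,(X+C). \tag{6}$$

**Lemma A2.** *Along a fine sequence, $\liminf J_{P_m}(h,k;c)\ge J(h,k;c)$. If $J^*(h,k;c)<\infty$, then $J_{P_m}(h,k;c)\to J(h,k;c)$.*

*Proof.* Under any finite measure equivalent to $\mu$, category averages of an integrable function converge to it in $L^1$. For indicators this follows from fineness. The general case follows because averaging is an $L^1$ contraction.

Let $U=h/c$ and $V=k/c$, and let $\mathbb E_m$ denote averaging over $P_m$ under $\nu$. By Tonelli's theorem,
$$J_{P_m}(h,k;c)=\int_0^\infty\!\!\int_0^\infty\Bigl[\int\mathbb E_m\mathbf 1_{\{U>u\}}\;\mathbb E_m\mathbf 1_{\{V>v\}}\,d\nu\Bigr]du\,dv .$$
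The bracket is at most $\min\{\nu(U>u),\nu(V>v)\}$. It converges to $\nu(U>u,V>v)$, whose double integral is $J(h,k;c)$. Apply Fatou's lemma for the first claim and dominated convergence for the second. $\square$

### A.2 Proofs of Lemmas 1 and 2

By Condition 2 and (4), $ac_0/c_1$ and $bc_1/c_0$ are integrable. Lemma A1(iii) then shows that $X$ is finite and continuous on $\{s\le t\}$, and $W$ on $\{s\ge t\}$. If $J<\infty$, $X$ is finite and continuous everywhere. If $J=\infty$, $X$ is infinite on $\{s>t\}$.

**Step 1: Equal multipliers.** By Lemma A1, $X(\theta,\theta)$ and $W(\theta,\theta)$ strictly increase in $\theta$ and tend to zero as $\theta\to0$. By (6), their maximum is unbounded. This proves Lemma 1.

**Step 2: The curve $W=B$.** For $s\ge\lambda$, the function $W(s,\cdot)$ strictly increases on $(0,s]$ from $0$ to $W(s,s)\ge B$. Hence a unique $t(s)\le s$ solves $W=B$, and $t(\lambda)=\lambda$. For $s<\lambda$ there is no solution with $t\le s$.

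For $s'>s\ge\lambda$, parts (i) and (ii) of Lemma A1, applied to $w$, give
$$1<t(s')/t(s)<s'/s .$$
So $t(\cdot)$ is continuous and $s-t(s)$ strictly increases from zero. By part (ii), $x(s,t(s))$ strictly increases at every outcome.

**Step 3: The remaining equation.** Let $J<\infty$ and $\psi(s)=X(s,t(s))$. This function is continuous and strictly increasing, with $\psi(\lambda)=A-\delta$. It is unbounded by (6). Thus
$$\psi(s)+\kappa(s-t(s))=A$$
has exactly one root, which proves Lemma 2.

If $\delta=0$, the root is $\lambda$. If $\delta>0$, the map $s\mapsto(A-\psi(s))/(s-t(s))$ is a continuous decreasing bijection from $(\lambda,\bar s_0]$ to $[0,\infty)$. Its inverse is $\kappa\mapsto\bar s_\kappa$, which gives the stated properties of $\bar x_\kappa$ and $L_\kappa$. $\square$

### A.3 Proof of Theorem 1

(i) Suppose two completions have multipliers $(s,t)\ne(s',t')$. The largest of $s'/s$, $t'/t$, $s/s'$ and $t/t'$ exceeds one. By symmetry, take it to be $s'/s$. Lemma A1(ii) gives $x(s',t')>x(s,t)$ everywhere, although both integrate to $A$. This is a contradiction.

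(ii) If $\delta=0$, use $(\lambda,\lambda)$. If $J<\infty$, use Lemma 2 with $\kappa=0$. Now suppose $\delta>0$ and $J=\infty$. A completion must have $s\le t$, since otherwise $X=\infty$. Then $A=X(s,t)\le X(s,s)$, so $s>\lambda$. It follows that $W(s,t)\ge W(s,s)>B$, a contradiction.

(iii) For a finite table, Condition 2 and $J<\infty$ are automatic. $\square$

### A.4 Proof of Theorem 2

I prove a more general statement, which is reused for Propositions 2 and 3.

**Lemma A3.** *Suppose Conditions 1 and 2 hold. Let positive densities $(a_m,b_m,c_{0m},c_{1m})$, with masses $A_m,B_m,C_m$, have completions $(x_m,w_m)$ with multipliers $(s_m,t_m)$. Assume:*

*(a) the four densities, and the functions $a_mc_{0m}/c_{1m}$ and $b_mc_{1m}/c_{0m}$, converge in $L^1$ to their counterparts;*

*(b) $J_m:=\int a_mb_m/c_{1m}\to J+\kappa$, where $\kappa\in[0,\infty]$ and $\kappa=\infty$ if $J=\infty$.*

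*Then $(s_m,t_m)\to(\bar s_\kappa,\bar t_\kappa)$, and $(x_m,w_m)\to(\bar x_\kappa,\bar w_\kappa)$ in measure.*

*Proof.* Write $x_m(s,t)$ and $w_m(s,t)$ for the pointwise solutions with the $m$th densities. Whenever $(s'_m,t'_m)\to(s,t)\in(0,\infty)^2$, continuity, Lemma A1(iii) and (a) give
$$x_m(s'_m,t'_m)-(s'_m-t'_m)_+\frac{a_mb_m}{c_{1m}}\ \longrightarrow\ x(s,t)-(s-t)_+\frac{ab}{c_1}\quad\text{in }L^1. \tag{7}$$
The symmetric statement holds for $w$.

**Step 1: Compactness.** The multipliers are bounded above by (6) and Fatou's lemma. Fix $\theta<\lambda$. By (7), eventually
$$\int x_m(\theta,\theta)<A_m,\qquad \int w_m(\theta,\theta)<B_m .$$
If $s_m\le\min\{t_m,\theta\}$, then $x_m\le x_m(s_m,s_m)\le x_m(\theta,\theta)$, which contradicts $\int x_m=A_m$. The case $t_m\le\min\{s_m,\theta\}$ is symmetric. Hence every subsequential limit $(s,t)$ has $s,t\ge\lambda$. Take a convergent subsequence on which either $s_m\le t_m$ throughout or $s_m>t_m$ throughout.

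**Step 2: The case $s_m\le t_m$.** Fatou's lemma gives
$$B\ge W(s,t)\ge W(s,s)\ge B .$$
Strict monotonicity forces $s=t=\lambda$. Then (7) gives $X(\lambda,\lambda)=A$. So $\delta=0$, and the limit equals $(\bar s_\kappa,\bar t_\kappa)$.

**Step 3: The case $s_m>t_m$.** The version of (7) for $w$ gives $W(s,t)=B$. Integrating (7) itself gives
$$(s_m-t_m)J_m\to A-\int\Bigl[x(s,t)-(s-t)\frac{ab}{c_1}\Bigr],$$
and the limit is finite. If $\kappa=\infty$, then $J_m\to\infty$, so $s=t$, and $W(s,s)=B$ gives $s=\lambda$. If $\kappa<\infty$, the display becomes $X(s,t)+\kappa(s-t)=A$, so (5) holds.

All subsequential limits therefore equal $(\bar s_\kappa,\bar t_\kappa)$. Convergence in measure follows from continuity of the pointwise solution. $\square$

To prove Theorem 2, apply the lemma to the category averages. Hypothesis (a) follows from Lemma A2, Condition 2 and Scheffé's lemma. Hypothesis (b) is the definition of the excess, together with Lemma A2 when $J=\infty$. Since $\int w_m=\int\bar w_\kappa=B$, Scheffé's lemma gives $w_m\to\bar w_\kappa$ in $L^1$.

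For each fixed $j$, $\min\{x_m,j\}\to\min\{\bar x_\kappa,j\}$ in $L^1$. Hence there are $j_m\to\infty$ with $\min\{x_m,j_m\}\to\bar x_\kappa$ in $L^1$. Put $G_m=\{x_m>j_m\}$, a union of categories. Then $\mu(G_m)\le A/j_m\to0$ and $\int_{G_m^c}|x_m-\bar x_\kappa|\to0$. Finally,
$$x_m(G_m)=A-x_m(G_m^c)\to L_\kappa. \qquad\square$$

### A.5 Proof of Theorem 3

Parts (i) and (iii) follow from Lemma A2 and Theorems 1 and 2. For (ii), it remains to construct a nested fine sequence with a given excess.

Let $\nu$ have density $c_1$. Put $U=a/c_1$, $V=b/c_1$, $T=U+V$, and
$$k(E)=a(E)b(E)/c_1(E).$$
If $T\le M$ on $E$, then $k(E)\le M^2\nu(E)$. Because $\nu$ is atomless, every set contains an increasing family of subsets whose measures take all intermediate values.

**Step 1: Categories with a prescribed contribution.** I claim that for all finite $j,\zeta>0$ there are finitely many disjoint sets $S_i\subset\{T>j\}$, with $T$ bounded on each, such that $\sum_ik(S_i)=\zeta$.

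Let $U^*,V^*$ be the decreasing rearrangements on $(0,C)$, so that $\int U^*V^*=J^*=\infty$. Both are integrable, hence both are unbounded. Put $v_i=4^{-i}$ for large $i$. Since
$$\int_{v_i}^{4v_i}U^*V^*\le3v_iU^*(v_i)V^*(v_i),$$
shifting the index gives $\sum_iv_iU^*(4v_i)V^*(4v_i)=\infty$. Choose a finite block of indices on which $U^*(4v_i)$ and $V^*(4v_i)$ exceed $j$ and this sum exceeds $2\zeta$.

Working from the largest index down, choose pairwise disjoint sets
$$E_i\subset\{U\ge U^*(4v_i)\},\qquad F_i\subset\{V\ge V^*(4v_i)\},$$
each of measure $v_i$ and with $T$ bounded on each. This is possible because each level set has measure at least $4v_i$, while the sets already chosen have total measure at most $5v_i/3$. For $S_i=E_i\cup F_i$,
$$k(S_i)\ge\tfrac12v_iU^*(4v_i)V^*(4v_i),$$
so $\sum_ik(S_i)>\zeta$. Now shrink all the $S_i$ continuously to null sets. Since $T$ is bounded on them, the sum moves continuously to zero and passes through $\zeta$.

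**Step 2: A nested sequence.** Let $Q_1,Q_2,\dots$ enumerate an algebra generating $\mathcal F$. I construct $P_m$ with a distinguished category $R_m$ outside which $T$ is bounded. Start with $P_0=\{\mathcal Y\}$ and $R_0=\mathcal Y$.

Given $P_{m-1}$, choose a nonnull $N\subset R_{m-1}$ on which $T$ is bounded, so small that $\nu(N)$, $k(N)$ and $\int_NUV\,d\nu$ are below $1/m$. The functions $U$, $V$ and $UV$ are $\nu$-integrable. So for large $j$, the set $G=\{T>j\}$ lies in $R_{m-1}\setminus N$, and the same three bounds hold for $N\cup G'$ for every measurable $G'\subset G$.

By Step 1, choose $S_i\subset G$ with $\sum_ik(S_i)=\min\{\kappa,m\}$, taking no sets if $\kappa=0$. Put $R_m=(N\cup G)\setminus\bigcup_iS_i$.

On the complement of $N\cup G$, both $U$ and $V$ are bounded. Partition this set by $P_{m-1}$, by $Q_1,\dots,Q_m$, and by short intervals of values of $U$ and $V$. Take the intervals so short that the sum of $k$ over the pieces is within $1/m$ of the $\nu$-integral of $UV$ over their union. Let $P_m$ consist of these pieces, the $S_i$ and $R_m$.

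Then $P_m$ refines $P_{m-1}$, $T$ is bounded outside $R_m$, and
$$\bigl|J_{P_m}-J-\min\{\kappa,m\}\bigr|\le3/m .$$
Each $Q_i$ with $i\le m$ differs from a union of categories by $\nu$-measure less than $1/m$. Since $\mu$ and $\nu$ are equivalent and the algebra is dense in measure, the sequence is fine. Its excess is $\kappa$. $\square$

### A.6 Proof of Theorem 4

(i) The completion exists by Theorem 1 and belongs to every $\mathcal I_K$. Take $K_m\to0$ and $(x_m,w_m)\in\mathcal I_{K_m}$, with multiplier functions in $[s_m,e^{K_m}s_m]$ and $[t_m,e^{K_m}t_m]$. The argument for (6) bounds $s_m$ and $t_m$. Pass to a subsequence with limit $(s,t)$.

The bound $x_m\le e^{K_m}s_mf/c_1$ and the integrability of $f/c_1$ show that $s>0$ and that $(x_m)$ is dominated. The same holds for $t$ and $(w_m)$. So $(x_m,w_m)\to(x(s,t),w(s,t))$ in $L^1$. The limit satisfies (2), and is therefore the unique completion.

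(ii) Fix $0<\varepsilon<\min\{A,B\}$. Choose $\theta>0$ with $X(\theta,\theta)<\varepsilon$ and $W(\theta,\theta)<\varepsilon$. By truncation, choose $F\subset S$ and $F'\subset S^c$ such that $\int_Fab/c_1$ and $\int_{F'}ab/c_0$ are finite and exceed $(1+\theta)/\{\theta(e^K-1)\}$.

For $(h,h')\in[0,K]^2$, solve (1) with
$$s=\theta\exp(h\mathbf 1_F),\qquad t=\theta\exp(h'\mathbf 1_{F'}).$$
By Lemma A1(iii), $\int x$ and $\int w$ are finite and continuous in $(h,h')$. At $h=0$ we have $x\le x(\theta,\theta)$, so $\int x<A$. At $h=K$,
$$\int x\ge\theta(e^K-1)\int_F\frac{ab}{c_1}-\theta B>A .$$
Likewise, $\int w-B$ is negative at $h'=0$ and positive at $h'=K$.

The Poincaré–Miranda theorem states that a continuous map from a square to $\mathbb R^2$ with these signs on opposite faces has a zero. That zero gives a member of $\mathcal I_K$. It satisfies $x\le x(\theta,\theta)$ on $S^c$ and $w\le w(\theta,\theta)$ on $S$. Hence
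$$\tau(S)=\underline\tau(S)+x(S^c)+w(S)<\underline\tau(S)+2\varepsilon .$$

For the finite tables, use the same argument with $F=S$ and $F'=S^c$. For large $m$, the bounds at $(\theta,\theta)$ hold by (7), which needs only hypothesis (a). The integrals over $S$ and $S^c$ are finite, and they diverge with $m$ by Fatou's lemma. $\square$

### A.7 Proofs of Propositions 2 and 3

*Proposition 2.* With probability tending to one, both instrument groups have size at least a fixed multiple of $n$. Each $\hat h(E)$ is a sample frequency or a difference of two. Their means, and $h(E)$, are at most a fixed multiple of $\mu(E)$. Conditional on such group sizes, Bernstein's inequality gives, for $0<\varepsilon\le1$ and a constant $M$,
$$\mathbb P\bigl(|\hat h(E)-h(E)|>\varepsilon h(E)\bigr)\le4\exp\Bigl(-\frac{\varepsilon^2n\,h(E)^2}{M\mu(E)}\Bigr).$$
By a union bound, the largest relative error over all $4|P_n|$ cells tends to zero in probability. The sample table thus satisfies Condition 1 with probability tending to one.

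Uniformly vanishing relative errors preserve hypotheses (a) and (b) of Lemma A3. Apply that lemma along almost surely convergent subsequences. The claim for $\hat w$ follows from Scheffé's lemma. For $\hat x$, dominated convergence gives
$$\int|\hat x-\bar x_\kappa|=\int\hat x-\int\bar x_\kappa+2\int(\bar x_\kappa-\hat x)_+\to L_\kappa. \qquad\square$$

*Proposition 3.* Represent the original table by densities that are constant on $q$ intervals of $[0,1]$. Represent the new category by a subinterval of length $\varepsilon$ cut from the first interval. Hypothesis (a) of Lemma A3 holds because $c_0=c_1$ on the new category and its cells vanish. Hypothesis (b) holds because the new category contributes exactly $\kappa$. The solutions are constant on each old category, so convergence in measure gives convergence of their masses. The remaining mass of $x$ tends to $L_\kappa$.

For fixed $n$, the law of the sample converges in total variation to its law under the original table. Take $\varepsilon_j\to0$. Under the original table, the confidence set contains the $j$th value of $\pi_0$ with probability at least $1-\alpha-o(1)$. It therefore contains infinitely many of these values with probability at least $1-\alpha$. Being closed, it then contains their limit. $\square$

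### A.8 Verification of Example 1 and proof of Proposition 4

Put $\ell=c_1/c_0$, so that $X(1,1)=\int a/\ell$ and $W(1,1)=\int b\ell$. If
$$X(1,1)<A\quad\text{and}\quad W(1,1)>B, \tag{8}$$
then $\lambda<1$, no relabeling is needed, and $\delta>A-X(1,1)>0$.

*Example 1.* Here $A=B=C=1/3$ and $\ell\in[7/8,3/2]$, so Condition 2 holds. The function $\ell$ is symmetric about $1/2$, with $\int_0^1\ell=13/12$. On its range, $1/\ell\le\frac{16}{21}(\frac{19}{8}-\ell)$. Therefore
$$W(1,1)=\tfrac{13}{12}B,\qquad X(1,1)\le\tfrac{62}{63}A,$$
which gives (8). Also $ab/c_1=2/(9\ell)$ is bounded, so $J<\infty$.

For a bin $E$ of width $h$ and midpoint $y$,
$$a(E)b(E)=\tfrac49h^2y(1-y),\qquad c_0(E)=2h\bigl[y(1-y)-h^2/12\bigr]\ge\tfrac43h\,y(1-y).$$
The step-function versions of $ab/c_1$ are thus uniformly bounded, so the excess is zero. The union of the two end bins has $a(E)=b(E)=2h/3$ and $c_1(E)\sim3h^2$. Its contribution tends to $4/27$. $\square$

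*Proposition 4.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The constant $M$ may change between uses.

**Step 1: The densities.** We have $a(y)=b(y-\beta)$ and $c_1(y)=c_0(y-\beta)$, where
$$b(y)=\phi(y)\Phi\Bigl(\frac{\rho y-\gamma}{\sigma}\Bigr),\qquad c_0(y)=\int_{-\gamma}^{\gamma}\frac{\phi(v)}{\sigma}\,\phi\Bigl(\frac{y-\rho v}{\sigma}\Bigr)dv .$$
The ratio $r=b/c_0$ equals
$$r(y)=\frac{\int_\gamma^\infty e^{-v^2/(2\sigma^2)}e^{\rho y(v-\gamma)/\sigma^2}dv}{\int_{-\gamma}^{\gamma}e^{-v^2/(2\sigma^2)}e^{\rho y(v-\gamma)/\sigma^2}dv}.$$
It strictly increases and tends to zero at $-\infty$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So $c_0$ is log-concave and $\ell$ is nondecreasing. It is not constant, because $c_0$ and $c_1$ differ and have equal mass. Comparing the integrands of $c_0$ and $c_1$ gives $|\log\ell(y)|\le M(1+|y|)$.

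**Step 2: Overlap.** The functions $\ell$ and $1/\ell$ have all moments under $c_0$ and $c_1$. Since $b\le\phi$ and $c_0(y)\ge e^{-M(1+y^2)}$,
$$\int(a/c_1)^pc_1=\int b^pc_0^{1-p}<\infty$$
for $p>1$ close to one. Condition 2 follows from (4).

**Step 3: Imbalance.** A strictly increasing function and a nonconstant nondecreasing function have positive covariance. Apply this to $r$ and $\ell$ under $c_0/C$, and to $r(\cdot-\beta)$ and $-1/\ell$ under $c_1/C$. This gives (8). Moreover,
$$X(1,1)=\int r(y-\beta)c_0(y)\,dy\to0\quad\text{as }\beta\to\infty$$
by dominated convergence, so $\delta\to A$.

**Step 4: The threshold.** For large $y$, we have $\phi/2\le b\le\phi$ and
$$M^{-1}e^{-(y-\rho\gamma/2)^2/(2\sigma^2)}\le c_0(y)\le Me^{-(y-\rho\gamma)^2/(2\sigma^2)} .$$
If $\rho^2>1/2$, then $\sigma^2<1/2$ and
$$\log\frac{ab}{c_1}\ge\Bigl(\frac1{2\sigma^2}-1\Bigr)y^2-My\to\infty .$$
Hence $J=\infty$.

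If $\rho^2\le1/2$, then $b^2/c_0\le Me^{-\rho\gamma y}$ for large $y$. On left half-lines $r$ is bounded. So $\int a^2/c_1=\int b^2/c_0<\infty$. Next, $b^2/c_1=rb/\ell$. This is integrable on $[0,\infty)$ because $1/\ell$ is bounded there. On $(-\infty,0]$ it is at most $r(0)\phi(y)e^{M(1+|y|)}$. Thus $J^*<\infty$ by (4) with $p=2$. Theorem 3 now applies in both cases.

**Step 5: Location of the condensed mass.** Let $\rho^2>1/2$ and fix $y$. By fineness, every interval category meeting $(-\infty,y]$ eventually lies in $(-\infty,y+1]$. On such categories $a_m/c_{1m}\le r(y+1-\beta)$. Lemma A1(iii) then dominates $x_m$ on $(-\infty,y]$ by an $L^1$-convergent sequence. Therefore
$$\pi_{0m}\bigl((-\infty,y]\bigr)\to(\bar x_\infty+c_0+b)\bigl((-\infty,y]\bigr).$$
The right side tends to $1-\delta$ as $y\to\infty$. $\square$
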